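\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ex}{ex}

\begin{document}

\title[A corrected HJB characterization]{A Short Proof of a Corrected Hamilton--Jacobi--Bellman Characterization for Optimal Control Problems with Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the average optimal control problem in the Hilbert space $L^2$, with compact control sets, convex velocity sets, and dynamics that are measurable in time and Lipschitz in the state. The 2024 preprint of Aronna, Palladino and Sierra states that the value function is the only lower semi-continuous proximal solution of the Hamilton--Jacobi--Bellman (HJB) equation. We show that this is false as printed, and give a short proof of a corrected statement. In the correction, subgradients may have a remainder $o(h)$, rather than $O(h^2)$, in the time increment $h$, and solutions have absolutely continuous epigraphs and a quadratic lower bound. In this class, ordinary proximal subgradients suffice if the equation is imposed on an open set of times of full measure on which the Hamiltonian is continuous. The proof uses no invariance theorem. It needs neither the additional compactness hypotheses nor the hypothesis on horizontal normals of the original statement.
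\end{abstract}

\maketitle

\section{Introduction}

This note concerns the HJB equation of a control problem whose data depend on an unknown parameter $\omega\in\Omega$. One control must serve all values of $\omega$, and the cost is averaged with respect to a measure $\mu$. For $s\in[0,T]$ and $\varphi$ in the Hilbert space $X:=L^2(\mu,\Omega;\R^n)$, the problem is
\[
(P)_{s,\varphi}\qquad
\left\{
\begin{aligned}
&\text{minimize}\quad \cJ(x(T,\cdot)):=\int_\Omega g(x(T,\omega),\omega)\,d\mu(\omega),\\
&\dot x(t,\omega)=f(t,x(t,\omega),u(t),\omega),\quad u(t)\in U(t)\quad\text{a.e. }t\in[s,T],\\
&x(s,\cdot)=\varphi .
\end{aligned}
\right.
\]
Such problems are called \emph{Riemann--Stieltjes} \cite{RPKG}, \emph{average} \cite{BK} or \emph{ensemble} \cite{Sc} problems. We write $V(s,\varphi)$ for the infimum in $(P)_{s,\varphi}$, and set
\[
H(t,\varphi,p):=\min_{u\in U(t)}\langle p,f(t,\varphi(\cdot),u,\cdot)\rangle .
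\]

The main theorem of Aronna, Palladino and Sierra \cite[Theorem 4.13]{APS} characterizes $V$ by means of the proximal subdifferential $\partial_P$.\footnote{Everything we say about \cite{APS} refers to the preprint of July 2024. We have not compared its theorem with the one in the journal version.} It assumes the hypotheses {\bf (H)} and {\bf (C)} recalled below, one of two compactness hypotheses ${\bf (H_\mu)}$ and {\bf (K)}, and a condition on the horizontal normals to the epigraph of $V$. It asserts that $V$ is the only lower semi-continuous (l.s.c.) function $W$, bounded from below, such that $W(T,\cdot)=\cJ$ and, for all $t$ in a set of full measure,
\begin{equation}\label{HJBP}
a+H(t,\varphi,p)=0\qquad\text{for all }\varphi\in X,\ (a,p)\in\partial_PW(t,\varphi).
\end{equation}

\emph{This statement cannot be proved as it stands.} Uniqueness fails for $f=0$ and $g=0$, even among bounded Lipschitz functions (Example \ref{counter}). Assuming only {\bf (H)} and {\bf (C)}, we prove in Theorem \ref{main} that $V$ is l.s.c. and does satisfy \eqref{HJBP} for a.e. $t$, and that the characterization is true after the following changes.
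\begin{itemize}
\item[(a)] In the definition of a subgradient, the remainder in the time increment $h$ is $o(h)$ instead of $O(h^2)$. This asks more of a solution. The remainder in the state stays quadratic.
\item[(b)] The epigraph of $W(t,\cdot)$ is absolutely continuous in $t$. The proof in \cite{APS} assumes this, although the statement omits it.
\item[(c)] Boundedness from below, which $V$ may lack, is relaxed to a quadratic lower bound.
\end{itemize}
None of the three changes can be left out (Subsection \ref{sec.examples}). However, (a) is unnecessary if \eqref{HJBP} is imposed on an open set of times of full measure on which $H$ is continuous (Corollary \ref{proximal}).

In finite dimension, l.s.c. solutions go back to Barron and Jensen \cite{BJ} and Frankowska \cite{Fr}. The closest predecessor of Theorem \ref{main} is due to Frankowska, Plaskacz and Rze\.zuchowski \cite{FPR}, who treat measurable dynamics in $\R^n$ by means of absolutely continuous tubes and contingent cones. In infinite dimension, Jiang and Keller \cite{JK} use viability for evolution inclusions with an upper semi-continuous right-hand side, on a Gelfand triple with compact embedding. The argument of \cite{APS} rests on a compactness criterion for $L^2$ over a metric measure space, a Scorza Dragoni theorem, and two quoted invariance theorems in Hilbert space.

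Our proof needs none of these results. We add to a solution $W$ a weighted squared distance to the reachable set, or to a single trajectory. One minimization argument then compares the infimum of the sum at times $s$ and $T$. The first choice gives $V\le W$, and the second gives $W\le V$. No viable trajectory is constructed, and horizontal normals never appear. Besides basic real and functional analysis, we quote only Filippov's selection lemma and Stegall's variational principle.

Several ideas are borrowed. Comparing a tube with the reachable set comes from \cite{FPR}, and the exponentially weighted quadratic penalty from the Barron--Jensen theory \cite{BJ,Ba}. The minimization argument is a variant of the mean value inequality of Clarke and Ledyaev \cite{CL}, and Stegall's principle was used for Hamilton--Jacobi equations by Crandall and Lions \cite{CrL}. Our compactness proof is of the usual measure of non-compactness type; see \cite{To}. The step we add is to keep the minimum point away from the exceptional null set of times, using a classical function of Zahorski \cite{Za}.

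Section \ref{sec.DP} describes trajectories to first order, and Section \ref{sec.exist} proves that optimal controls exist. Section \ref{sec.HJB} contains the characterization and the counterexamples. The appendices construct Zahorski's function and state the two quoted tools.

\subsection{Notation, assumptions and definitions}

As in \cite{APS}, {\bf (H)} stands for the following conditions.
\begin{itemize}
\item[(i)] $\mu$ is a finite Radon measure on the compact metric space $\Omega$.
\item[(ii)] The set-valued map $U$ is upper semi-continuous on $[0,T]$, and its values are nonempty compact subsets of a compact set ${\bf U}\subset\R^m$.
\item[(iii)] $f$ is measurable in $t$ and continuous in $(x,u,\omega)$. For some $c,k>0$, it is $k$-Lipschitz in $x$ and $|f(t,x,u,\omega)|\le c(1+|x|)$.
\item[(iv)] $g$ is a normal integrand, so in particular it is l.s.c. in $x$. Moreover $g(x,\omega)\ge g_0(\omega)-b|x|^2$ for some $g_0\in L^1(\mu)$ and $b\ge0$.
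\end{itemize}
In \cite{APS} the bounds in (iii) are required for a.e. $t$. That case reduces to ours by setting $f=0$ on a null set of times, which affects neither $V$ nor Theorem \ref{main}.

The space $X$ is separable. We write $f(t,\varphi,u)$ for $f(t,\varphi(\cdot),u,\cdot)\in X$. This map is measurable in $t$ (by the theorems of Fubini and Pettis), continuous in $u$ (by dominated convergence) and $k$-Lipschitz in $\varphi$. Its norm is at most $L(1+\|\varphi\|)$ for a constant $L>0$. Hence
\begin{equation}\label{HLip}
\begin{aligned}
|H(t,\varphi,p)-H(t,\varphi',p)|&\le k\|p\|\,\|\varphi-\varphi'\|,\\
|H(t,\varphi,p)-H(t,\varphi,p')|&\le L(1+\|\varphi\|)\,\|p-p'\|.
\end{aligned}
\end{equation}
The sets $F(t,\varphi):=f(t,\varphi,U(t))$ are compact. Hypothesis {\bf (C)} says that they are convex. \emph{We assume {\bf (H)} and {\bf (C)} throughout.}

A \emph{control} is a measurable $u$ with $u(t)\in U(t)$ a.e. in $[0,T]$. Controls exist, and $H$ is measurable in $t$, by Theorem \ref{Filippov}. Given a control $u$ and $(s,\varphi)$, the equation $x(t)=\varphi+\int_s^tf(\sigma,x(\sigma),u(\sigma))\,d\sigma$ has a unique solution on the \emph{whole} interval $[0,T]$. We call it a \emph{trajectory}. Gr\"onwall's lemma gives
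\begin{equation}\label{xLip}
\|x(t)-x(t')\|\le C(1+\|\varphi\|)\,|t-t'|\qquad(t,t'\in[0,T]),
\end{equation}
with $C$ depending only on $L$ and $T$. Below, $C$ denotes various constants. Let $S(s,K)$ be the set of trajectories with $x(s)\in K$, and let $S(s,\varphi):=S(s,\{\varphi\})$. Then
\[
V(s,\varphi)=\inf\{\cJ(x(T)):x\in S(s,\varphi)\}.
\]

For subsets $P,Q,B$ of $X\times\R$, and with $\sup\emptyset=0$, put
\[
\ex_B(P,Q):=\max\Big\{\sup_{y\in P\cap B}\dist(y,Q),\ \sup_{y\in Q\cap B}\dist(y,P)\Big\}.
\]

\begin{definition}
The class $\cW$ consists of the l.s.c. functions $W:[0,T]\times X\to(-\infty,+\infty]$ such that $W(t,\varphi)\ge-C(1+\|\varphi\|^2)$ for some $C$, and whose epigraphs
\[
P_W(t):=\{(\varphi,\alpha)\in X\times\R:W(t,\varphi)\le\alpha\}
\]
are \emph{absolutely continuous} in the sense of \cite[Definition 4.1]{APS}. This means that, for each bounded $B$ and each $\eps>0$, there is $\delta>0$ such that $\sum_i\ex_B(P_W(t_i),P_W(t_i'))<\eps$ whenever the intervals $(t_i,t_i')\subset[0,T]$ are disjoint and have total length less than $\delta$.
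\end{definition}

\section{Trajectories and Dynamic Programming}\label{sec.DP}

The only form of the Dynamic Programming Principle that we need is immediate from the definition of $V$: every trajectory satisfies
\begin{equation}\label{DPP}
V(t,x(t))\le\cJ(x(T))\qquad(t\in[0,T]).
\end{equation}
By the definition of $H$, it also satisfies
\begin{equation}\label{support}
\langle p,x(t')-x(t)\rangle\ge\int_t^{t'}H(\sigma,x(\sigma),p)\,d\sigma\qquad(t\le t',\ p\in X).
\end{equation}

Let $I_0$ be the set of $t\in(0,T)$ such that, for all $p\in X$ and all continuous $x:[0,T]\to X$,
\begin{equation}\label{Leb}
\int_t^{t+h}H(\sigma,x(\sigma),p)\,d\sigma=hH(t,x(t),p)+o(h).
\end{equation}
Here and below, $h$ tends to $0$ from both sides. By \eqref{HLip}, it is enough to check \eqref{Leb} for constant $x$, with $(x,p)$ in a countable dense subset of $X\times X$. So $I_0$ has full measure, by Lebesgue's differentiation theorem.

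\begin{lemma}\label{glue}
Let $t\in I_0$ and $p\in X$, let $x$ be a trajectory, and put $\varphi=x(t)$. There are trajectories $x^-$ and $x^+$, with $x^-=x$ on $[0,t]$ and $x^+=x$ on $[t,T]$, such that
\begin{align*}
\langle p,x^-(t+h)-\varphi\rangle&\le hH(t,\varphi,p)+o(h),\\
\langle p,x^+(t+h)-\varphi\rangle&\ge hH(t,\varphi,p)+o(h).
\end{align*}
\end{lemma}

\begin{proof}
Theorem \ref{Filippov} gives a control with $\langle p,f(\sigma,\varphi,u(\sigma))\rangle=H(\sigma,\varphi,p)$ for a.e. $\sigma$. By \eqref{Leb} and the Lipschitz continuity of $f$, its trajectory $y$ through $(t,\varphi)$ satisfies both relations with equality. By \eqref{support} and \eqref{Leb}, $x$ satisfies the first relation for $h<0$ and the second for $h>0$. Take $x^-=y$ on $[t,T]$ and $x^+=y$ on $[0,t]$.
\end{proof}

\section{Existence of Optimal Controls}\label{sec.exist}

\subsection{Compactness of trajectories}

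The following result requires neither ${\bf (H_\mu)}$ nor {\bf (K)}.

\begin{theorem}\label{compact}
If $s\in[0,T]$ and $K\subset X$ is compact, then $S(s,K)$ is compact in $C([0,T];X)$.
\end{theorem}

\begin{proof}
We use the equivalent norm $\max_te^{-2k|t-s|}\|y(t)\|$. For $\varphi\in K$ and a control $u$, the map
\[
(\cT_{\varphi,u}y)(t):=\varphi+\int_s^tf(\sigma,y(\sigma),u(\sigma))\,d\sigma
\]
is $\frac12$-Lipschitz in this norm. The set $S:=S(s,K)$ consists of the fixed points of these maps.

For fixed $y$, the set $A(y)$ of all $\cT_{\varphi,u}y$ is totally bounded. Indeed, take finite-rank orthogonal projections $\Pi_j$ converging to the identity of $X$ pointwise, and hence uniformly on compact sets. Each $\Pi_jA(y)$ is totally bounded by the Arzel\`a--Ascoli theorem. For $x\in A(y)$ and every $t$, the norm of $(1-\Pi_j)x(t)$ is at most
\[
\max_{\varphi\in K}\|(1-\Pi_j)\varphi\|+\int_0^T\max_{v\in{\bf U}}\|(1-\Pi_j)f(\sigma,y(\sigma),v)\|\,d\sigma,
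\]
which tends to $0$ by dominated convergence.

Suppose that finitely many balls of radius $r$, with centers $y_i$, cover $S$. Then every point of $S$ lies within $r/2$ of $\bigcup_iA(y_i)$, so finitely many balls of radius $2r/3$ cover $S$. Since $S$ is bounded by \eqref{xLip}, iteration shows that it is totally bounded.

Finally, let $x$ be a uniform limit of elements of $S$. Then $x(s)\in K$, and $x$ is Lipschitz and satisfies \eqref{support}. By \eqref{Leb}, at every $t\in I_0$ where $x$ is differentiable we have $\langle p,\dot x(t)\rangle\ge H(t,x(t),p)$ for all $p$. Since $F(t,x(t))$ is compact and convex, it contains $\dot x(t)$. By Theorem \ref{Filippov}, $x$ is a trajectory. So $S$ is closed.
\end{proof}

\subsection{Regularity of the value function}

\begin{proposition}\label{VinW}
Every problem $(P)_{s,\varphi}$ has an optimal trajectory, and $V\in\cW$.
\end{proposition}

\begin{proof}
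The functional $\cJ$ is l.s.c. on $X$: if $\varphi_j\to\varphi$, apply Fatou's lemma to $g(\varphi_j(\cdot),\cdot)-g_0+b|\varphi_j|^2\ge0$ along a.e. convergent subsequences. So optimal trajectories exist by Theorem \ref{compact}. The quadratic lower bound for $V$ follows from {\bf (H)}(iv) and \eqref{xLip}.

Let $(s_j,\varphi_j)\to(s,\varphi)$, and let $x_j\in S(s_j,\varphi_j)$ be optimal. By \eqref{xLip}, $x_j(s)\to\varphi$. By Theorem \ref{compact} with $K=\{\varphi\}\cup\{x_j(s):j\ge1\}$, every subsequence of $(x_j)$ has a cluster point in $S(s,\varphi)$. Hence $\liminf_j\cJ(x_j(T))\ge V(s,\varphi)$, and $V$ is l.s.c.

If $(\varphi,\alpha)\in P_V(t)$ and $x\in S(t,\varphi)$ is optimal, then \eqref{DPP} gives $(x(t'),\alpha)\in P_V(t')$ for all $t'\in[0,T]$. So $\dist((\varphi,\alpha),P_V(t'))\le C(1+\|\varphi\|)|t-t'|$, and $P_V$ is absolutely continuous.
\end{proof}

\section{A Monotonicity Principle and Proximal Analysis}\label{sec.HJB}

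\begin{definition}[Subgradients]\label{sub}
Let $0<t<T$ and $W(t,\varphi)<\infty$. We write $(a,p)\in\partial W(t,\varphi)$ if, for some $C$ and all $(h,w)$ near $0$ in $\R\times X$,
\[
W(t+h,\varphi+w)\ge W(t,\varphi)+ah+\langle p,w\rangle-C\|w\|^2+o(h),
\]
where the last term depends only on $h$. Replacing $o(h)$ by $-Ch^2$ gives the proximal subdifferential $\partial_PW(t,\varphi)$; see \cite[Ch.~1]{CLSW}. Both sets are empty where $W=+\infty$. Clearly $\partial_PW\subset\partial W$.
\end{definition}

The next lemma is classical \cite{Za}. We include a proof in Appendix \ref{app.Z}.

\begin{lemma}[Zahorski]\label{Z}
For every null set $N\subset\R$ and every $\eps>0$, there is an everywhere differentiable nondecreasing function $\zeta:\R\to[0,\eps]$ with $\zeta'=1$ on $N$.
\end{lemma}

The following proposition takes the place of both invariance theorems.

\begin{proposition}[Monotonicity principle]\label{mono}
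Let $W\in\cW$ and $0\le s<T$, and let $\psi:[s,T]\times X\to\R$ be Lipschitz on bounded sets. Suppose that $\Phi:=W+\psi$ satisfies $\Phi(t,z)\ge\|z\|^2-C$. Let $I\subset(s,T)$ have full measure.
\begin{itemize}
\item[i)] If $a\le L(1+\|z\|)\|p\|$ whenever $t\in I$ and $(a,p)\in\partial\Phi(t,z)$, then $\inf\Phi(T,\cdot)\le\inf\Phi(s,\cdot)$.
\item[ii)] If $a\ge-L(1+\|z\|)\|p\|$ whenever $t\in I$ and $(a,p)\in\partial\Phi(t,z)$, then $\inf\Phi(s,\cdot)\le\inf\Phi(T,\cdot)$.
\end{itemize}
\end{proposition}

\begin{proof}
Reversing time on $[s,T]$ exchanges the two statements, so we prove i). Suppose that $\Phi(s,z_0)<M<\inf\Phi(T,\cdot)$ for some $z_0$ and $M$. The set $E:=\{\Phi\le M\}$ is nonempty and closed. On it we have $t<T$, and $\|z\|\le R$ for some $R$. The set $B:=\{(z,W(t,z)):(t,z)\in E\}$ is also bounded.

\emph{Step 1: moving forward in time.} For $y\in B$, put
\[
d_t(y):=\min\{1,\dist(y,P_W(t))\}.
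\]
If $B'$ is the $1$-neighborhood of $B$, the triangle inequality gives $\sup_B|d_t-d_{t'}|\le\ex_{B'}(P_W(t),P_W(t'))$. So $t\mapsto d_t$ is an absolutely continuous curve for the supremum norm. Let $\nu(t)$ be $t$ plus the length of this curve over $[s,t]$. Then $\nu$ is increasing and absolutely continuous.

Let $(t,z)\in E$, and let $t'\in(t,T]$ satisfy $\Delta:=\nu(t')-\nu(t)<1$. At $y=(z,W(t,z))$ we have $d_t(y)=0$, so $d_{t'}(y)<\Delta$. Thus some $(z',\alpha')\in P_W(t')$ lies within $\Delta$ of $y$. Since also $t'-t\le\Delta$, we obtain
\begin{equation}\label{step}
\|z'-z\|\le\Delta,\qquad\Phi(t',z')\le\Phi(t,z)+\kappa\Delta,
\end{equation}
where $\kappa>0$ depends only on the Lipschitz constant of $\psi$ on $\{\|z\|\le R+1\}$.

\emph{Step 2: a perturbed minimum.} Let $N$ be the set of $t\in[s,T]$ such that $t\notin I$ or $\nu$ is not differentiable at $t$. It is null, and so is $\nu(N)$, by absolute continuity. For $\eps\in(0,1)$, apply Lemma \ref{Z} to $\nu(N)$ and set $\beta:=(\kappa+2)\,\zeta\circ\nu$. By Theorem \ref{Stegall}, there is $(a,p)$ in the nonempty open set defined by
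\begin{equation}\label{ap}
L(1+R)\|p\|<a<\eps,\qquad\|p\|<\eps,
\end{equation}
such that
\[
\Psi(t,z):=\Phi(t,z)-\beta(t)-at-\langle p,z\rangle
\]
attains its minimum over $E$. From now on, $(t,z)$ is a minimum point. The perturbation is $O(\eps)$ uniformly on $E$, so $\Phi(t,z)\le\Phi(s,z_0)+O(\eps)<M$ if $\eps$ is small. The perturbation is also continuous, and $\Phi>M$ outside $E$. Therefore $(t,z)$ is a local minimum point of $\Psi$ in $[s,T]\times X$.

\emph{Step 3: the contradiction.} If $t\in N$, then $\zeta'(\nu(t))=1$. As $t'\downarrow t$, the points in \eqref{step} tend to $(t,z)$ and satisfy
\[
\Psi(t',z')-\Psi(t,z)\le\kappa\Delta-(\kappa+2)\Delta+o(\Delta)+\|p\|\Delta<0,
\]
which is impossible. So $t\in I$, and $\beta'(t)$ exists and is nonnegative. Local minimality gives $(a+\beta'(t),p)\in\partial\Phi(t,z)$. The hypothesis then yields $a\le L(1+R)\|p\|$, contrary to \eqref{ap}.
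\end{proof}

\subsection{Comparison and the HJB equation}

\begin{theorem}[Comparison with $V$]\label{comparison}
Let $W\in\cW$ satisfy $W(T,\cdot)=\cJ$, and let $I\subset(0,T)$ have full measure.
\begin{itemize}
\item[i)] If $a+H(t,\varphi,p)\le0$ whenever $t\in I$ and $(a,p)\in\partial W(t,\varphi)$, then $V\le W$.
\item[ii)] If $a+H(t,\varphi,p)\ge0$ whenever $t\in I$ and $(a,p)\in\partial W(t,\varphi)$, then $W\le V$.
\end{itemize}
\end{theorem}

\begin{proof}
We begin with two observations. First, for every $t$ and every nonempty compact $K\subset X$,
\begin{equation}\label{penalty}
\lim_{\lambda\to\infty}\ \inf_{z\in X}\big[W(t,z)+\lambda\dist(z,K)^2\big]=\min_KW(t,\cdot).
\end{equation}
The inequality $\le$ is clear. Conversely, suppose that the bracket is at most $M$ at points $z_\lambda$, with $\lambda\to\infty$. The quadratic lower bound forces $\dist(z_\lambda,K)\to0$. So the $z_\lambda$ have a cluster point in $K$, at which $W(t,\cdot)\le M$.

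Second, let $\Lambda_\pm(t):=\lambda e^{\pm2kt}$. For a trajectory $x$ and a point $(t,z)$, put $y=x(t)$ and $q=\Lambda_\pm(t)(y-z)$. Since $x$ is Lipschitz, expanding the square gives
\begin{multline}\label{expand}
\tfrac12\Lambda_\pm(t+h)\|x(t+h)-z-w\|^2=\tfrac12\Lambda_\pm(t)\|y-z\|^2\pm hk\|q\|\,\|y-z\|\\
+\langle q,x(t+h)-y\rangle-\langle q,w\rangle+O(h^2+\|w\|^2).
\end{multline}
Now fix $s<T$ and $\varphi\in X$.

i) The reachable sets $\cR(t):=\{x(t):x\in S(s,\varphi)\}$ are compact by Theorem \ref{compact}. Let
\[
\psi(t,z):=\tfrac12\Lambda_-(t)\dist(z,\cR(t))^2,\qquad\Phi:=W+\psi.
\]
By \eqref{xLip}, $\psi$ is Lipschitz on bounded sets, and $\Phi\ge\|z\|^2-C$ if $\lambda$ is large.

Let $t\in I\cap I_0\cap(s,T)$ and $(a,p)\in\partial\Phi(t,z)$. Choose $x\in S(s,\varphi)$ such that $y=x(t)$ is a point of $\cR(t)$ nearest to $z$. Apply Lemma \ref{glue} to $x$ and the vector $q=\Lambda_-(t)(y-z)$. The resulting $x^-$ belongs to $S(s,\varphi)$, so $x^-(t+h)\in\cR(t+h)$. Hence \eqref{expand}, applied to $x^-$, gives
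\begin{equation}\label{upper}
\psi(t+h,z+w)\le\psi(t,z)+\gamma h-\langle q,w\rangle+C\|w\|^2+o(h)
\end{equation}
with $\gamma=H(t,y,q)-k\|q\|\,\|y-z\|$. Since $W=\Phi-\psi$, it follows that $(a-\gamma,p+q)\in\partial W(t,z)$. By \eqref{HLip} we have $\gamma\le H(t,z,q)$, so the hypothesis gives
\[
a\le H(t,z,q)-H(t,z,p+q)\le L(1+\|z\|)\|p\|.
\]
By Proposition \ref{mono}\,i), $\inf\Phi(T,\cdot)\le\Phi(s,\varphi)=W(s,\varphi)$. As $\lambda\to\infty$, the left-hand side tends to $\min_{\cR(T)}\cJ=V(s,\varphi)$, by \eqref{penalty}.

ii) Fix $x\in S(s,\varphi)$, and now let
\[
\psi(t,z):=\tfrac12\Lambda_+(t)\|x(t)-z\|^2,\qquad\Phi:=W+\psi,
\]
again with $\lambda$ large. For a.e. $t\in I\cap(s,T)$, the derivative $\dot x(t)$ exists and lies in $F(t,x(t))$. At such a time, \eqref{expand} gives \eqref{upper} with $y=x(t)$, $q=\Lambda_+(t)(y-z)$ and
\[
\gamma=\langle q,\dot x(t)\rangle+k\|q\|\,\|y-z\|\ge H(t,z,q).
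\]
So $(a,p)\in\partial\Phi(t,z)$ implies $(a-\gamma,p+q)\in\partial W(t,z)$, and therefore
\[
a\ge H(t,z,q)-H(t,z,p+q)\ge-L(1+\|z\|)\|p\|.
\]
By Proposition \ref{mono}\,ii), $\inf\Phi(s,\cdot)\le\Phi(T,x(T))=\cJ(x(T))$. As $\lambda\to\infty$, the left-hand side tends to $W(s,\varphi)$, by \eqref{penalty}. It remains to minimize over $x$.
\end{proof}

\begin{theorem}[Characterization of $V$]\label{main}
Assume {\bf (H)} and {\bf (C)}. Then $V$ is the unique function $W\in\cW$ such that $W(T,\cdot)=\cJ$ and, for all $t$ in some set $I\subset(0,T)$ of full measure,
\begin{equation}\label{HJB}
a+\min_{v\in F(t,\varphi)}\langle p,v\rangle=0\qquad\text{for all }\varphi\in X,\ (a,p)\in\partial W(t,\varphi).
\end{equation}
In particular, $V$ satisfies the proximal equation \eqref{HJBP} for a.e. $t$.
\end{theorem}

\begin{proof}
Uniqueness is Theorem \ref{comparison}. We have $V(T,\cdot)=\cJ$, and $V\in\cW$ by Proposition \ref{VinW}. Let $t\in I_0$ and $(a,p)\in\partial V(t,\varphi)$. Apply Lemma \ref{glue} to $p$ and an optimal $x\in S(t,\varphi)$. Since $\cJ(x^+(T))=V(t,\varphi)$, we get from \eqref{DPP} and \eqref{xLip} that
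\begin{align*}
0\ge V(t+h,x^+(t+h))-V(t,\varphi)&\ge ah+\langle p,x^+(t+h)-\varphi\rangle+o(h)\\
&\ge h\,\big(a+H(t,\varphi,p)\big)+o(h).
\end{align*}
As $h$ may have either sign, $a+H(t,\varphi,p)=0$.
\end{proof}

If $\cJ$ is bounded from below, then so is $V$, and the characterization also holds within the functions of $\cW$ that are bounded from below. The next corollary applies, for instance, when $f$ and $U$ are piecewise continuous in time.

\begin{corollary}[Proximal characterization]\label{proximal}
Assume {\bf (H)} and {\bf (C)}. Let $I\subset(0,T)$ be an open set of full measure on which every function $H(\cdot,\varphi,p)$ is continuous. Then $V$ is the unique $W\in\cW$ with $W(T,\cdot)=\cJ$ that satisfies \eqref{HJBP} for every $t\in I$.
\end{corollary}

\begin{proof}
We have $I\subset I_0$, so $V$ has these properties by the preceding proof. Let $W$ have them as well. By \eqref{HLip}, $H$ is jointly continuous on $I\times X\times X$. To obtain \eqref{HJB}, it therefore suffices to approximate each $\xi\in\partial W(y_0)$, with $y_0\in I\times X$, by proximal subgradients at nearby points. We recall the standard argument.

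Given $\eps>0$, choose a closed ball in $I\times X$, with center $y_0$ and radius $r<\eps$, on which $W(y)\ge W(y_0)+\langle\xi,y-y_0\rangle-\eps r$. By Theorem \ref{Stegall}, for some $\eta$ with $\|\eta\|<\eps$, the function
\[
W(y)-\langle\xi+\eta,y-y_0\rangle+\frac{2\eps}{r}\|y-y_0\|^2
\]
attains its minimum over the ball at a point $y_1$. Its values on the sphere exceed its value at $y_0$, so $y_1$ is an interior point. Thus $\xi+\eta-\frac{4\eps}{r}(y_1-y_0)$ belongs to $\partial_PW(y_1)$, and it lies within $5\eps$ of $\xi$.
\end{proof}

\subsection{Necessity of the corrections}\label{sec.examples}

In this subsection $\Omega$ is a single point of mass one, $n=m=1$ and $U\equiv\{0\}$. Thus $X=\R$. We write $|A|$ for Lebesgue measure.

\begin{example}[Failure of proximal uniqueness]\label{counter}
Take $T=1$, $f=0$ and $g=0$, so that $H=0$ and $V=0$. Hypotheses {\bf (H)} and {\bf (C)} hold. So does {\bf (K)}, which asks that all the sets $F(t,\varphi)$ lie in one compact set. The remaining hypothesis of \cite[Theorem 4.13]{APS} asks that, for a.e. $t$, no proximal normal cone to the epigraph at a point $(t,\varphi,V(t,\varphi))$ be both nonzero and contained in $\R\times X\times\{0\}$. It holds because each of these cones contains $(0,0,-1)$. Define
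\[
G:=\bigcup_{j\ge3}\ \bigcup_{i\in\mathbb Z}\big(i2^{-j},\,i2^{-j}+3^{-j}\big),\qquad W(t,\varphi):=\theta(t):=\big|[t,1]\setminus G\big|.
\]
Then $W$ is bounded and Lipschitz, so $W\in\cW$, and $W(1,\cdot)=0=\cJ$. Moreover $W\ne V$, since $\theta(0)\ge1-\sum_{j\ge3}(2/3)^j=1/9$.

For a.e. $t\in(0,1)$, the derivative $\theta'(t)$ exists and equals $0$ or $-1$. At such a time, every $(a,p)\in\partial_PW(t,\varphi)$ has $a=\theta'(t)$. If $a=-1$, the proximal inequality gives, for small $h>0$,
\[
\big|G\cap[t-h,t]\big|=\theta(t)+h-\theta(t-h)\le Ch^2.
\]
But for $h=2^{-j}$ the left-hand side is at least $3^{-j}$, which exceeds $C4^{-j}$ for large $j$. Hence $a=0$, and $W$ satisfies \eqref{HJBP} for a.e. $t$.

This also locates the gap in \cite{APS}. For zero dynamics, the tube $t\mapsto P_W(1-t)$ satisfies the proximal normal condition for a.e. $t$, but it is not invariant. So the strong invariance criterion fails in the form quoted in \cite[Theorem 4.9]{APS}.
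\end{example}

\begin{remark}
For measurable data, no other condition on $\partial_PW$ and $W(T,\cdot)$ alone can single out $V$ in $\cW$. Benoist \cite{Be} constructed Lipschitz functions $\theta_1,\theta_2$ on $\R$ that have the same proximal subdifferential at every point and whose difference is not constant. After a translation, the difference is not constant on some $[0,T]$. For $f=-\theta_1'(t)$ and $g(x)=x$, the value function is $\varphi+\theta_1(t)-\theta_1(T)$. The different function $\varphi+\theta_2(t)-\theta_2(T)$ has the same terminal values and the same proximal subgradients.
\end{remark}

\begin{remark}
Changes (b) and (c) are needed too. For $T=1$, $f=0$ and $g=0$, one minus the Cantor function of $t$ vanishes at $T$ and satisfies \eqref{HJB} for a.e. $t$. So absolute continuity cannot be dropped. For $f=0$ and $g(x)=-x^2$, the value function $-\varphi^2$ is not bounded from below.
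\end{remark}

\appendix

\section{Proof of Lemma \ref{Z}: Zahorski's function}\label{app.Z}

We follow the classical route: a Lusin--Menchoff insertion, followed by Urysohn's construction \cite{Za,GNN}. For a measurable set $A$ and an open set $G$ of finite measure, write $A\prec G$ if $A\subset G$ and $A$ has density zero at every point outside $G$. This relation is transitive.

If $A\prec G$, there is an open set $G'$ with $A\prec G'\prec G$. To see this, let $A^*$ be the union of $A$ and the set of points at which $A$ does not have density zero. Then $A^*\subset G$, and $|A^*\setminus A|=0$ by Lebesgue's density theorem. The measure $\dist(\tau,\R\setminus G)^{-2}\,d\tau$ is locally finite on $G$. By its regularity, there is an open $G'$ with
\[
A^*\subset G'\subset G,\qquad\int_{G'\setminus A}\dist(\tau,\R\setminus G)^{-2}\,d\tau\le1.
\]
Clearly $A\prec G'$. For $t\notin G$, the integral bound gives $|(G'\setminus A)\cap(t-h,t+h)|\le h^2$. Hence $G'\prec G$.

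Take an open set $G_0\supset N$ with $|G_0|<\eps$. Then $N\prec G_0$, so we can insert $G_1$ with $N\prec G_1\prec G_0$. Further insertions give open sets $G_r$, for all dyadic $r\in[0,1]$, such that $G_{r'}\prec G_r$ whenever $r<r'$. Put
\[
\rho(t):=\sup\{r:t\in G_r\}\in[0,1],\qquad\sup\emptyset=0.
\]
This function is l.s.c., equals $1$ on $N$ and vanishes outside $G_0$. If $\rho(t)<r<r'$ with $r,r'$ dyadic in $[0,1]$, then $t\notin G_r$, so the set $\{\rho>r'\}\subset G_{r'}$ has density zero at $t$. Together with lower semi-continuity and $\rho\le1$, this gives $\frac1h\int_t^{t+h}\rho\to\rho(t)$ at every $t$. The function $\zeta(t):=\int_{-\infty}^t\rho$ has the required properties. \qed

\section{Measurable selections and a variational principle}

Let $Y$ be a separable Hilbert space. The map $U$ is upper semi-continuous, hence measurable, so the following applies to it.

\begin{theorem}[Filippov's lemma; {\cite[Section 8.2]{AF}}]\label{Filippov}
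Let $U$ be a measurable set-valued map on $[0,T]$ with nonempty compact values in $\R^m$. Let $\ell:[0,T]\times\R^m\to Y$ be measurable in $t$ and continuous in $u$. If $y$ is measurable and $y(t)\in\ell(t,U(t))$ a.e., then $y(t)=\ell(t,u(t))$ a.e. for some measurable selection $u$ of $U$. When $Y=\R$, the function $t\mapsto\min\ell(t,U(t))$ is measurable.
\end{theorem}

\begin{theorem}[Stegall's principle; \cite{St}, {\cite[Ch.~1, Section 4]{CLSW}}]\label{Stegall}
Let $E\subset Y$ be closed and bounded. Let $\Psi:E\to(-\infty,+\infty]$ be l.s.c., bounded from below and finite somewhere. Then, for a dense set of $\eta\in Y$, the function $\Psi-\langle\eta,\cdot\rangle$ attains its minimum over $E$.
\end{theorem}

\end{document}
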